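\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of asymptotic normality for the runs estimator of the extremal index under the $D^{(d)}(u_n)$ condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremal index measures how strongly the extremes of a time series cluster. Under the $D^{(d)}(u_n)$ condition it can be estimated by counting runs above an intermediate order statistic. Cai derived the asymptotic normality of this estimator from two functional central limit theorems. In this paper we derive it from a one-step recursion for a characteristic function and a monotonicity argument, without independent blocks, coupling or tightness of processes. The original statement needs a correction, because its proof uses two assumptions that it does not list. Two examples show that the conclusion can fail if either is omitted. We prove the theorem under these assumptions, slightly weakened. We also prove it under the listed conditions alone when the mixing coefficients refer to all levels in the tail.
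\end{abstract}

\section{Introduction}

Large values of a stationary time series often arrive in groups. The extremal index $\theta$ summarises this tendency: under mild conditions, $1/\theta$ is the limiting mean size of a group (\cite{Leadbetter}), and $\theta$ is the limiting probability that an exceedance is the last of its group (\cite{OBrien}). Under the $D^{(d)}(u_n)$ condition of \cite{CHM}, a group can be regarded as finished once $d-1$ consecutive observations stay below the threshold. The runs estimator $\widehat\Delta_n(d)$ is the fraction of the $k$ largest observations that finish a group in this sense.

The known limit theorems for runs estimators differ in their treatment of the threshold. For a deterministic threshold, asymptotic normality is proved in \cite{WN}. For an order statistic, \cite{Hsing} treats $m$-dependent sequences. Regularly varying $\beta$-mixing sequences are treated in \cite{DN} and \cite{CK} by means of empirical processes. The main theorem of Cai \cite[Theorem 2.2]{Cai} assumes $\phi$-mixing and does not require regular variation. Its proof establishes the weak convergence of two processes indexed by the threshold. It draws on Utev's central limit theorem \cite{Utev}, an exponential fluctuation inequality, a coupling with independent blocks, a tightness criterion, Vervaat's lemma and the Skorohod construction.

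In this paper we give a direct proof of Cai's theorem in two steps. First, adding one term to a sum of rare events multiplies its characteristic function by a fixed factor, up to an error $o(1/n)$. This yields a central limit theorem at deterministic thresholds. Second, the same limit theorem, now with variance zero, shows that exceedance counts are asymptotically linear on the scale on which the order statistic fluctuates. As the counts are monotone, the order statistic can then be substituted. Apart from L\'evy's continuity theorem, the only outside tool is the covariance inequality for $\phi$-mixing variables.

The ideas have precedents. Differences of characteristic functions of consecutive partial sums are used within blocks, for stable limits, in \cite[Lemma 3.4]{BJMW}, which builds on work of Jakubowski. We run the recursion over the whole sample. The second step adapts Ghosh's proof of the Bahadur representation \cite{Ghosh}; see \cite[Appendix C]{SOS} for another way of removing a random threshold. The representation of a run indicator as a difference of two monotone indicators is taken from \cite{Cai}. The dyadic summation in Lemma \ref{lem} is familiar from the theory of $\rho$-mixing (\cite{Ibragimov75}).

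Read literally, the theorem in \cite{Cai} is false. Its mixing coefficients are defined at one threshold, whereas its proof applies them to a range of thresholds and also restricts the growth of the block length. Remark \ref{rem:M} compares our hypotheses with those of the original statement and of the original proof.

Section \ref{sec:main} states the results. Section \ref{sec:ex} gives two counterexamples to the literal statement, which play no part in the proof, and Section \ref{sec:con} concludes. The proof occupies Appendices \ref{sec:proof} and \ref{sec:lem}.

\section{Estimation and asymptotic properties}\label{sec:main}

\subsection{Preliminary results}

Let $(X_i)$ be strictly stationary with continuous marginal distribution function $F$, so that $U_i=1-F(X_i)$ is uniform on $(0,1)$. Put $mU_{i,j}=\min_{i\le a\le j}U_a$ and $M_{i,j}=\max_{i\le a\le j}X_a$, with values $1$ and $-\infty$, respectively, when $i>j$. The sequence has extremal index $\theta$ if $\P(M_{1,n}\le u_n)\to e^{-\theta\tau}$ whenever $n(1-F(u_n))\to\tau>0$.

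For such $u_n$, let $\alpha_{n,l}$ be the largest absolute covariance of $\ind\{\max_{i\in J}X_i\le u_n\}$ and $\ind\{\max_{i\in J'}X_i\le u_n\}$ over $J,J'\subset\{1,\dots,n\}$ with $\min J'-\max J\ge l$. Condition $D(u_n)$ asks that $\alpha_{n,l_n'}\to0$ for some $l'_n\to\infty$ with $l_n'=o(n)$. Condition $D^{(d)}(u_n)$ asks further that
\[
n\P(X_1>u_n\ge M_{2,d},\ M_{d+1,r_n'}>u_n)\to0
\]
for some $r_n'$ with $l_n'+n\alpha_{n,l_n'}=o(r_n')$.

Whenever the limits exist, write
\[
\ell_j=\lim_{t\downarrow0}t^{-1}\P(mU_{1,j}<t),\qquad \Delta(s)=\ell_s-\ell_{s-1}.
\]
Thus $\ell_0=0$, $\ell_1=1$, and $\ell_j$ is the stable tail dependence function of $(X_1,\dots,X_j)$ at $(1,\dots,1)$. The identity
\begin{equation}\label{eq:split}
\ind\{U_i<t\le mU_{i+1,i+s-1}\}=\ind\{mU_{i,i+s-1}<t\}-\ind\{mU_{i+1,i+s-1}<t\}
\end{equation}
shows that $\Delta(s)=\lim_n\P(M_{2,s}\le u_n\mid X_1>u_n)\in[0,1]$. By \cite[Corollary 1.3]{CHM}, if $D(u_n)$ and $D^{(d)}(u_n)$ hold for all $\tau$, then the extremal index is $\theta$ if and only if this limit, for $s=d$, equals $\theta$ for all $\tau$. In this setting, which is that of \cite{Cai},
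\begin{equation}\label{eq:theta}
\theta=\Delta(d).
\end{equation}
From now on $\theta$ denotes the number \eqref{eq:theta}. The proofs make no other use of $D(u_n)$ or $D^{(d)}(u_n)$; see also Remark \ref{rem:theta}.

\subsection{Estimation of $\Delta(d)$}

Fix $d\ge1$. Let $k=k(n)$ be integers with $k\to\infty$ and $p:=k/n\to0$, and let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics. The estimator is
\[
\widehat\Delta_n(s)=\frac1k\sum_{i=1}^{n-s+1}\ind\{U_i<\hat t\le mU_{i+1,i+s-1}\},\qquad \hat t=U_{k,n}.
\]
Everything below also holds for $\hat t=U_{k+1,n}$, which corresponds to exceedances of $X_{n-k,n}$. At the deterministic level $p$ we write
\[
I_i=\ind\{U_i<p\},\qquad R_i^{(s)}=\ind\{U_i<p\le mU_{i+1,i+s-1}\}.
\]
At deterministic levels, strict and weak inequalities agree almost surely, and we do not distinguish them.

Given a set $\mathcal X\subset(0,\infty)$, let $\mathcal H_a^b=\sigma(\ind\{U_i\le px\}:a\le i\le b,\ x\in\mathcal X)$ and
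\[
\phi_n(l)=\sup\big\{|\P(B\mid A)-\P(B)|:\ a\ge1,\ A\in\mathcal H_1^a,\ B\in\mathcal H_{a+l}^n,\ \P(A)>0\big\}.
\]
This is non-increasing in $l$. The following conditions are those of \cite{Cai}. In them $x$ and $y$ range over $[1/2,3/2]$, and all limits are finite.
\begin{itemize}
\item[(A1)] There are integers $r_n\to\infty$ and $l_n$ with $r_n=o(n)$, $l_n=o(r_n)$ and $(n/r_n)\phi_n(l_n)\to0$.
\item[(A2)] $p^{-1}\sum_{i=d+1}^{r_n}\P(U_1<px<mU_{2,d},\ U_i<py)\to0$.
\item[(A3)] $p^{-1}\sum_{i=1}^{r_n}\P(U_1<px,\ U_{1+i}<py)\to\Lambda_1(x,y)$.
\item[(A4)] $p^{-1}\sum_{i=1}^{r_n}\E\big(I_1R^{(d)}_{1+i}\big)\to\lambda_1$.
\item[(A5)] For some $\rho>0$ and for $j=d-1,d$, we have $\P(mU_{1,j}<t)=\ell_jt+O(t^{1+\rho})$ as $t\downarrow0$.
\end{itemize}
It remains to specify the levels to which $\phi_n$ refers. Either of two choices will do.
\begin{itemize}
\item[(M1)] $\mathcal X=(0,3/2]$.
\item[(M2)] $\mathcal X=[1/2,3/2]$, and $r_n=o(\sqrt k)$.
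\end{itemize}

\begin{theorem}\label{thm:AN}
Let (A1)--(A5) hold with (M1) or (M2), and suppose that
\begin{equation}\label{eq:rates}
\sum_{i=r_n}^n\Big(1-\frac in\Big)\phi_n(i)\to0,\qquad \frac{r_nk}{n}\to0,\qquad k=o\big(n^{2\rho/(2\rho+1)}\big).
\end{equation}
Then
\[
\sqrt k\big(\widehat\Delta_n(d)-\theta\big)\overset{d}{\to}N(0,\sigma^2),\qquad
\sigma^2=\theta(1-2\lambda_1)+\theta^2\big(2\Lambda_1(1,1)-1\big).
\]
\end{theorem}

The proof is in Appendix \ref{sec:proof}. Ties among the observations and the value $\sigma^2=0$ are allowed.

\begin{remark}\label{rem:M}
Theorem 2.2 of \cite{Cai} is printed with $\mathcal X=\{1\}$ and without the restriction $r_n=o(\sqrt k)$. However, the proof of Proposition A.1 there applies the mixing bound jointly to the levels $px$, $x\in[1/2,3/2]$, and it chooses $\epsilon>0$ with $r_n^{1+\epsilon}=o(\sqrt k)$. Case (M2) therefore contains everything that this proof covers, and in this case we do not use the first condition in \eqref{eq:rates}. Section \ref{sec:ex} shows that neither half of (M2) can be dropped.

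Case (M1) only changes the $\sigma$-fields to those generated by $U_i\ind\{U_i\le3p/2\}$, and adds no growth restriction. It applies in particular when $\phi_n$ is replaced by the $\phi$-mixing coefficient of $(X_i)$ itself. The restriction $r_n=o(\sqrt k)$ is also made in \cite{DN} and \cite{CK}.
\end{remark}

\subsection{The statistic for checking the $D^{(d)}(u_n)$ condition}

The test in \cite{Cai} rests on a second limit theorem, Theorem 2.3 there, which our argument also gives. The limits below carry the factor $p^{-1}$, as they do in the proof in \cite{Cai}.

\begin{theorem}\label{thm:delta}
Let $s\ge1$. Let the hypotheses of Theorem \ref{thm:AN} hold with $d=s+1$, and let (A5) hold for $j=s-1$ as well. Suppose that the following finite limits exist:
\begin{align*}
\Lambda_2&=\lim_n\frac1p\sum_{i=s+1}^{r_n}\E\big(R_1^{(s)}R_i^{(s)}\big),&
\lambda_2&=\lim_n\frac1p\sum_{i=s+1}^{r_n}\E\big(R_1^{(s)}R_i^{(s+1)}\big),\\
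\lambda_3&=\lim_n\frac1p\sum_{i=s+1}^{r_n}\E\big(R_1^{(s)}I_i\big),&
\tilde\lambda_1&=\lim_n\frac1p\sum_{i=1}^{r_n}\E\big(I_1R_{1+i}^{(s)}\big).
\end{align*}
Put $\delta=\Delta(s)-\Delta(s+1)$. Then $\sqrt k\big(\widehat\Delta_n(s)-\widehat\Delta_n(s+1)-\delta\big)\overset{d}{\to}N(0,\sigma_1^2)$, where
\[
\sigma_1^2=\delta^2\big(2\Lambda_1(1,1)-1\big)-2\delta\big(\tilde\lambda_1-\lambda_1+\lambda_3-\tfrac12\big)+2\Lambda_2-2\lambda_2 .
\]
\end{theorem}

\section{Examples}\label{sec:ex}

Both examples satisfy $D(u_n)$, $D^{(d)}(u_n)$, (A1)--(A5) and \eqref{eq:rates} with $\mathcal X=\{1\}$, and both violate the conclusion of Theorem \ref{thm:AN}. The first also has $r_n=o(\sqrt k)$. The second satisfies the mixing conditions even with $\mathcal X=[1/2,3/2]$. In each we construct uniform variables $U_i$ and put $X_i=1-U_i$.

\subsection{Mixing at one level is not enough}

For $j\ge2$ let $B_j=(2^{-j},(1+1/j)2^{-j})$. Take independent variables $V_i$, uniform on $(0,1)$, and $W_j$, uniform on $B_j$. Put $U_i=W_j$ if $V_i\in B_j$, and $U_i=V_i$ if $V_i$ lies in no $B_j$. The sequence is stationary with uniform margins. Let
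\[
d=1,\qquad r_n=\lfloor\log n\rfloor,\qquad l_n=\lfloor\sqrt{r_n}\rfloor,\qquad k=\lfloor n2^{-j}\rfloor\quad\text{for }4^j\le n<4^{j+1}.
\]
Then $k\asymp\sqrt n$, and $p\in(\frac34 2^{-j},2^{-j}]$ lies in none of the intervals. Hence the variables $\ind\{U_i\le p\}=\ind\{V_i\le p\}$ are independent, and $\phi_n(l)=0$ for $l\ge1$ when $\mathcal X=\{1\}$. Since $V_i\le\frac32U_i$, each probability in (A2)--(A4) is $O(p^2)$, so these conditions hold with $\Lambda_1=\lambda_1=0$. Condition (A5) is trivial, and \eqref{eq:rates} holds with $\rho=1$. Thus $\theta=1$ and $\sigma^2=0$.

At a level $t\sim\tau/n$, the indicators of $\{U_i<t\}$ and $\{V_i<t\}$, $i\le n$, can differ only if $t$ lies in some $B_j$. They then differ with probability at most $nt/j\to0$. So $\alpha_{n,1}\to0$ and $D(u_n)$ holds. The expression in $D^{(1)}(u_n)$ is $O(r_n'/n)$, so that condition holds if $r_n'/n\to0$ slowly enough.

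Now let $n=4^j$, so that $p=2^{-j}$, and let $N=\#\{i\le n:V_i\le p\}$. The event $k-2\sqrt k\le N\le k-\sqrt k$ has a positive limiting probability. The number of $V_i$ in $B_j$ is binomial with mean $k/j$, so it exceeds $3\sqrt k$ with probability tending to one. When both events occur, $\hat t=W_j$ and $\widehat\Delta_n(1)=N/k$, whence $\sqrt k(\widehat\Delta_n(1)-1)\le-1$. This rules out convergence to $N(0,0)$.

\subsection{Mixing in a band of levels is not enough}

Attach to the sites $a\in\mathbb Z$ independent unit-rate Poisson processes of heights $v>0$. Put $h=h(v)=\lceil\log\log(20+1/v)\rceil\ge2$. Independently, give each point of height $v$ a length $L$ equal to $1$, $2$ or $h+2$, with probabilities $h^{-1}$, $1-h^{-1}-h^{-2}$ and $h^{-2}$. Then $\E(L\mid v)=2$ and $\E(L^2\mid v)=5+1/h$. A point at site $a$ covers $a,\dots,a+L-1$. Let $H_i$ be the least height of a point covering $i$, and put $U_i=1-e^{-2H_i}$. For large $n$ let
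\[
d=2,\qquad r_n=\lfloor n^{1/2}\rfloor,\qquad l_n=\lfloor n^{1/4}\rfloor,\qquad k=\lfloor\log\log\log n\rfloor .
\]

The number of points of height below $v$ that meet $\{1,\dots,j\}$ is Poisson with mean $(j+1)v$. Hence $\P(mU_{1,j}\ge t)=(1-t)^{(j+1)/2}$ for $j\ge1$. The margins are therefore uniform, $\theta=1/2$, and (A5) holds with $\rho=1$. Configurations involving two distinct points contribute $O(p^2)$ to each probability in (A2)--(A4), which is negligible because $r_np\to0$. A single point contributes nothing to (A2). The level $px$ corresponds to a height asymptotic to $px/2$, so the single points give
\[
\Lambda_1(x,y)=\frac{\min(x,y)}2\,\lim_{v\downarrow0}\E\Big(\frac{L(L-1)}2\,\Big|\,v\Big)=\frac34\min(x,y),\qquad
\lambda_1=\frac12\E(L-1\mid v)=\frac12 .
\]
Thus $\sigma^2=1/8$.

To check mixing, call a point long if $L>l_n$. Long points have height below $\eta=\exp(-e^{l_n-3})$, so they meet $\{1,\dots,n\}$ with probability at most $(n+1)\eta$. Without them, stretches at distance $l_n$ are independent. This gives $\alpha_{n,l_n}=O(n\eta)$ and hence $D(u_n)$. The bound for two distinct points then gives $D^{(2)}(u_n)$ with $r_n'=r_n$.

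Let $Q$ be the law of $(U_1,\dots,U_n)$ with each coordinate clipped to $[p/2,3p/2]$, and let $Q_0$ be this law when the long points are deleted. The long points set the clipped coordinates to $p/2$ on a random set of sites, independent of the other points. For a given set of sites, the same effect is obtained by conditioning each of them to carry a point of length $1$ and height below $p/4$. That event has probability at least $n^{-2n}$ for large $n$. Therefore
\[
(1-\varepsilon)Q_0\le Q\le(1+\varepsilon)Q_0,\qquad \varepsilon=(n+1)n^{2n}\eta=o(1/n).
\]
So $\phi_n(l_n)=o(1/n)$ for $\mathcal X=[1/2,3/2]$, and (A1) and \eqref{eq:rates} hold.

Finally, there are $k(1+o_p(1))$ points of height below $p$ that meet $\{1,\dots,n\}$. The expected number of them with $L\ne2$ is $O(k/h(p))=o(1)$. The expected number of pairs of them whose sites are within distance $2$ is $O(np^2)=o(1)$. Apart from the two ends of the sample, the values below $\hat t$ therefore come in isolated pairs of equal neighbours, with probability tending to one. Hence $k\widehat\Delta_n(2)=k/2+O_p(1)$, and $\sqrt k(\widehat\Delta_n(2)-\theta)$ tends to $0$ in probability although $\sigma^2=1/8$.

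\section{Conclusion}\label{sec:con}

The random threshold differs from $k/n$ by a relative amount of order $k^{-1/2}$. On that scale the increments of the exceedance counts are asymptotically deterministic, so a central limit theorem for single sums is all that is needed. For sums of rare events under $\phi$-mixing, this theorem follows from a one-step recursion. The same argument gives the limit law of the estimator and that of the statistic for checking $D^{(d)}(u_n)$. The examples show that the hypotheses must control both the dependence at neighbouring levels and the contribution of very long clusters.

\begin{thebibliography}{99}

\bibitem{BJMW} Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. \emph{Probab. Theory Related Fields} \textbf{150} 337--372. Numbering as in arXiv:0906.2717.

\bibitem{Billingsley} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley, New York.

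\bibitem{Cai} Cai, J.-J. Statistical inference on $D^{(d)}(u_n)$ condition and estimation of the extremal index. arXiv:1911.06674. Numbering as in the version with this title; the first version (2019) is titled \emph{A nonparametric estimator of the extremal index}.

\bibitem{CHM} Chernick, M. R., Hsing, T. and McCormick, W. P. (1991). Calculating the extremal index for a class of stationary sequences. \emph{Adv. in Appl. Probab.} \textbf{23} 835--850.

\bibitem{CK} Cissokho, Y. and Kulik, R. (2021). Estimation of cluster functionals for regularly varying time series: runs estimators. arXiv:2109.02164.

\bibitem{DN} Drees, H. and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. \emph{Bernoulli} \textbf{27} 1239--1269, with supplement.

\bibitem{Ghosh} Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} \textbf{42} 1957--1961.

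\bibitem{Ibragimov62} Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} \textbf{7} 349--382.

\bibitem{Ibragimov75} Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} \textbf{20} 135--141.

\bibitem{Hsing} Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. \emph{Ann. Statist.} \textbf{21} 2043--2071.

\bibitem{Leadbetter} Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{65} 291--306.

\bibitem{OBrien} O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. \emph{Ann. Probab.} \textbf{15} 281--291.

\bibitem{SOS} Scheffel, I., Oesting, M. and Stupfler, G. (2025). Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789.

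\bibitem{Utev} Utev, S. A. (1990). The central limit theorem for $\varphi$-mixing arrays of random variables. \emph{Theory Probab. Appl.} \textbf{35} 131--139.

\bibitem{WN} Weissman, I. and Novak, S. Yu. (1998). On blocks and runs estimators of the extremal index. \emph{J. Statist. Plann. Inference} \textbf{66} 281--288.

\end{thebibliography}

\appendix

\section{Proof}\label{sec:proof}

Both theorems follow from two propositions, one for deterministic thresholds and one that removes the random threshold. Throughout, the hypotheses of Theorem \ref{thm:AN} are in force, $n$ is large, $r=r_n$, $l=l_n$ and $n'=n-d+1$. By (A1) and \eqref{eq:rates},
\begin{equation}\label{eq:small}
rp\to0,\qquad k\phi_n(l)=rp\cdot\frac nr\phi_n(l)\to0,\qquad kp^\rho=o(\sqrt k).
\end{equation}
We use the covariance inequality of \cite{Ibragimov62} in two forms (see \cite[Section 20]{Billingsley}). If $Y$ and $Y'$ are real, bounded, and measurable with respect to $\mathcal H_1^a$ and $\mathcal H_{a+b}^n$, respectively, then
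\begin{equation}\label{eq:cov}
|\cov(Y,Y')|\le2\phi_n(b)\|Y\|_1\|Y'\|_\infty,\qquad
|\cov(Y,Y')|\le2\phi_n(b)^{1/2}\|Y\|_2\|Y'\|_2 .
\end{equation}
For complex variables we apply it to real and imaginary parts.

Let $A_i=\{mU_{i,i+d-1}<3p/2\}$ and $\pi_i=\P(A_1\cap A_{1+i})$, so that $\pi_0=\P(A_1)\le3dp/2$. Lemma \ref{lem} provides integers $m=m_n$ with
\begin{equation}\label{eq:m}
1\le m\le r/2,\qquad m=o(\sqrt k),\qquad\sum_{0\le i\le m}\pi_i=O(p),\qquad\sum_{m<i\le r}\pi_i=o(p).
\end{equation}
By the last relation, the sums in (A2)--(A4) and in Theorem \ref{thm:delta} keep their limits when restricted to lags at most $m$.

\begin{proposition}\label{prop:clt}
Let $\xi_i=f_n(U_i,\dots,U_{i+d-1})$ be real and $\mathcal H_i^{i+d-1}$-measurable, with $|\xi_i|\le\ind_{A_i}$. If
\begin{equation}\label{eq:v}
\frac1p\Big(\E\xi_1^2+2\sum_{i=1}^m\E(\xi_1\xi_{1+i})\Big)\to v,
\end{equation}
then $k^{-1/2}\sum_{i=1}^{n'}(\xi_i-\E\xi_i)\overset{d}{\to}N(0,v)$.
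\end{proposition}

\begin{proof}
Fix $w\in\mathbb R$ and put $z=w/\sqrt k$, so that $z^2p=w^2/n$. Define
\[
S_{a,b}=\sum_{i=a}^b\xi_i,\qquad g_j=\E e^{\ii zS_{1,j}},\qquad Y=(e^{\ii z\xi_1}-1)e^{\ii zS_{2,m+1}} .
\]
Then $g_0=1$, $|g_a-g_b|\le|z|\,|a-b|\,\pi_0$ and $\E|Y|\le|z|\pi_0$. For $r<j\le n'$, stationarity gives
\[
g_j-g_{j-1}=\E\big[(e^{\ii z\xi_1}-1)e^{\ii zS_{2,j}}\big]=\E\big[Y\,e^{\ii zS_{m+2,r}}\,e^{\ii zS_{r+1,j}}\big].
\]
We make three changes on the right. By \eqref{eq:small} and \eqref{eq:m}, each costs $o(1/n)$, uniformly in $j$.
\begin{itemize}
\item Delete the middle factor. The error is at most $z^2\E|\xi_1S_{m+2,r}|\le z^2\sum_{m<i\le r}\pi_i$.
\item Replace $\E[Ye^{\ii zS_{r+1,j}}]$ by $(\E Y)g_{j-r}$. Since $Y$ is $\mathcal H_1^{m+d}$-measurable and $r+1-(m+d)\ge l$, the error is $O(\phi_n(l)|z|p)=o(p/k)$ by \eqref{eq:cov}.
\item Replace $g_{j-r}$ by $g_{j-1}$. The error is at most $z^2r\pi_0^2=O(rp/n)$.
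\end{itemize}
Hence
\begin{equation}\label{eq:rec}
g_j=(1+\E Y)\,g_{j-1}+o(1/n),\qquad r<j\le n'.
\end{equation}
By Taylor's formula,
\[
Y=\ii z\xi_1-\tfrac12z^2\big(\xi_1^2+2\xi_1S_{2,m+1}\big)+O\big(|z|^3|\xi_1|(1+S_{2,m+1}^2)\big).
\]
As $|S_{2,m+1}|\le m$, the remainder has mean $O(|z|^3m\sum_{i\le m}\pi_i)=O(|z|m/n)=o(1/n)$. So \eqref{eq:v} gives
\[
\E Y=\beta+o(1/n),\qquad \beta:=\ii z\E\xi_1-\frac{w^2v}{2n}.
\]
Since $|\beta|^2=O(z^2p^2+n^{-2})=o(1/n)$, the recursion \eqref{eq:rec} reads $g_j=e^\beta g_{j-1}+o(1/n)$. Moreover $|e^{j\beta}|\le e^{w^2|v|/2}$ for $0\le j\le n$, while $g_r\to1$ and $r\beta\to0$. Iterating, we obtain
\[
g_{n'}=e^{(n'-r)\beta}g_r+o(1)=e^{n'\beta}+o(1).
\]
Thus $e^{-\ii zn'\E\xi_1}g_{n'}\to e^{-w^2v/2}$. This forces $v\ge0$, and the continuity theorem applies.
\end{proof}

\begin{proposition}\label{prop:lin}
Let $1\le s\le d$, let (A5) hold for $j=s-1,s$, and put $T_i=R_i^{(s)}-\Delta(s)I_i$. Then
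\[
\sqrt k\big(\widehat\Delta_n(s)-\Delta(s)\big)=\frac1{\sqrt k}\sum_{i=1}^{n'}(T_i-\E T_i)+o_p(1).
\]
\end{proposition}

\begin{proof}
Let $j\in\{1,s-1,s\}$, and put
\[
C_j(t)=\sum_{i=1}^{n'}\ind\{mU_{i,i+j-1}<t\},\qquad t(y)=\frac{k+y\sqrt k}{n}.
\]
Fix $y\in\mathbb R$ and take $\xi_i=\ind\{mU_{i,i+j-1}<t(y)\}-\ind\{mU_{i,i+j-1}<p\}$. By \eqref{eq:small} and (A5), which is trivial for $j\le1$, we have $n\E\xi_1=\ell_jy\sqrt k+o(\sqrt k)$. As $\xi_1$ has constant sign, $\E|\xi_1|=O(p/\sqrt k)$. The left side of \eqref{eq:v} is therefore $O(m/\sqrt k)=o(1)$. Proposition \ref{prop:clt} with $v=0$ gives
\begin{equation}\label{eq:local}
k^{-1/2}\big(C_j(t(y))-C_j(p)\big)=\ell_jy+o_p(1).
\end{equation}
The left side is non-decreasing in $y$. On a compact interval, the error in \eqref{eq:local} is thus at most its maximum over a finite grid of mesh $\varepsilon$, plus $\ell_j\varepsilon$. So \eqref{eq:local} remains true for any random $y=O_p(1)$.

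Let $Z=(C_1(p)-k)/\sqrt k$. Proposition \ref{prop:clt} with $\xi_i=I_i$ and $v=1+2\Lambda_1(1,1)$ shows that $Z=O_p(1)$. For every $\varepsilon>0$, \eqref{eq:local} now yields
\[
C_1\big(t(-Z\pm\varepsilon)\big)=k\pm\varepsilon\sqrt k+o_p(\sqrt k).
\]
Since $C_1(t)$ differs from $\#\{i\le n:U_i<t\}$ by less than $d$, with probability tending to one
\[
t(-Z-\varepsilon)\le U_{k,n}\le U_{k+1,n}<t(-Z+\varepsilon).
\]
In other words, $\hat t=t(\hat y)$ with $\hat y=-Z+o_p(1)$. Using \eqref{eq:split}, then \eqref{eq:local} at $\hat y$, then \eqref{eq:split} again, we get
\begin{align*}
k\widehat\Delta_n(s)&=C_s(\hat t)-C_{s-1}(\hat t)+O(1)\\
&=C_s(p)-C_{s-1}(p)-\Delta(s)\big(C_1(p)-k\big)+o_p(\sqrt k)
=k\Delta(s)+\sum_{i=1}^{n'}T_i+o_p(\sqrt k).
\end{align*}
Finally, $n\E T_1=O(kp^\rho)=o(\sqrt k)$ by \eqref{eq:split}, (A5) and \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AN}]
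Take $\xi_i=R_i^{(d)}-\theta I_i$, so that $|\xi_i|\le I_i$. By the two propositions it suffices to check \eqref{eq:v} with $v=\sigma^2$. First,
\[
p^{-1}\E\xi_1^2=(1-2\theta)p^{-1}\E R_1^{(d)}+\theta^2\to\theta-\theta^2 .
\]
Next,
\[
\xi_1\xi_{1+i}=R_1^{(d)}\xi_{1+i}-\theta I_1R_{1+i}^{(d)}+\theta^2I_1I_{1+i}.
\]
The first term is at most $R_1^{(d)}I_{1+i}$ in absolute value, and this vanishes for $1\le i<d$. Applying (A2), (A4) and (A3) to the three terms in turn gives
\[
p^{-1}\sum_{i=1}^m\E(\xi_1\xi_{1+i})\to0-\theta\lambda_1+\theta^2\Lambda_1(1,1).
\]
Hence $v=\theta-\theta^2-2\theta\lambda_1+2\theta^2\Lambda_1(1,1)=\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delta}]
Subtract the expansions of Proposition \ref{prop:lin} for $s$ and $s+1$. This leads to $\xi_i=R_i^{(s)}-R_i^{(s+1)}-\delta I_i$. Since $R_i^{(s)}-R_i^{(s+1)}$ is an indicator bounded by $I_i$, we have $|\xi_i|\le I_i$ and $p^{-1}\E\xi_1^2\to\delta-\delta^2$. The three terms of $\xi_1$ contribute, respectively,
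\[
\Lambda_2-\lambda_2-\delta\lambda_3,\qquad 0,\qquad-\delta\big(\tilde\lambda_1-\lambda_1-\delta\Lambda_1(1,1)\big)
\]
to the limit of $p^{-1}\sum_{i=1}^m\E(\xi_1\xi_{1+i})$, the second by (A2). So \eqref{eq:v} holds with $v=\sigma_1^2$.
\end{proof}

\begin{remark}\label{rem:theta}
Under the hypotheses of Theorem \ref{thm:AN}, the extremal index equals $\Delta(d)$ whenever it exists, even if $D^{(d)}(u_n)$ is not assumed. Put $b_j=\P(mU_{1,j}\ge p)$. Uniformly in $r<j\le n$, (A2), mixing and $rp\to0$ give
\[
b_{j-1}-b_j=\P(U_1<p\le mU_{2,j})=\E\big(R_1^{(d)}\ind\{mU_{r+1,j}\ge p\}\big)+o(p)=p\Delta(d)b_{j-1}+o(p).
\]
Hence $b_N\to e^{-\Delta(d)}$ for $N=\lfloor1/p\rfloor$. The claim follows because $|b_N-\P(mU_{1,N}\ge1/N)|\le|Np-1|\to0$.
\end{remark}

\section{A lemma}\label{sec:lem}

\begin{lemma}\label{lem}
Under the hypotheses of Theorem \ref{thm:AN}, there are integers $m$ satisfying \eqref{eq:m}.
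\end{lemma}

\begin{proof}
A union bound, stationarity and (A3) give
\begin{equation}\label{eq:pi}
\sum_{0\le i\le r/2}\pi_i\le2d^2\sum_{i=0}^r\P(U_1<3p/2,\ U_{1+i}<3p/2)=O(p).
\end{equation}
It remains to choose $m\le r/2$ with $m=o(\sqrt k)$ so that the last relation in \eqref{eq:m} holds.

\emph{Case (M2).} Take $m=\lfloor r/2\rfloor$. For $m<i\le r$ we have $\pi_i\le\pi_0(\pi_0+\phi_n(l))$. The sum of these terms is $o(p)$ by \eqref{eq:small}, because $r\le k$.

\emph{Case (M1).} Take any even $m\to\infty$ with $m\le r/2$ and $m=o(\sqrt k)$. For $m/2\le j\le r/2$ put
\[
N=\sum_{a=1}^j\ind_{A_a},\qquad N'=\sum_{a=2j+1}^{5j}\ind_{A_a}.
\]
Then $\E N^2=O(jp)$ by \eqref{eq:pi}, and $\|N'\|_2\le3\|N\|_2$.

We use the mixing hypothesis at sample size $6j$. Since $6jp\le3rp\le1\le k(6j)$, the level $3p/2$ has the form $x\,k(6j)/(6j)$ with $x\in(0,3/2]$. So \eqref{eq:cov} applies to $N$ and $N'$ with the coefficient $\phi_{6j}(j-d)$. As $r_{6j}=o(j)$, the sum in \eqref{eq:rates} at sample size $6j$ contains at least $j/2$ terms that are no smaller than $\frac56\phi_{6j}(j-d)$. Hence $\phi_{6j}(j-d)=O(1/j)$. Uniformly in $j$, therefore,
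\[
\sum_{2j<i\le4j}\pi_i\le\frac{\E(NN')}{j}\le3j\pi_0^2+\frac6j\,\phi_{6j}(j-d)^{1/2}\,\E N^2=O\big(jp^2+pj^{-1/2}\big).
\]
Let $j$ run through those of the values $m/2,m,2m,\dots$ that do not exceed $r/2$. The ranges $(2j,4j]$ cover $(m,r]$, so
\[
\sum_{m<i\le r}\pi_i=O\big(rp^2+pm^{-1/2}\big)=o(p).\qedhere
\]
\end{proof}

\end{document}
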